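# A note on the discordance limit of $k$-NN gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Biau and Boyer on the large-memory limit of the hallucination variation under optimal $k$-NN gating. The proof bypasses the limit of the gate and uses no exponential concentration inequality. It also covers soft gates and language models trained on the memory.

## 1. Introduction

Retrieval-augmented generation (RAG) lets a language model (LM) consult stored material before answering, with the aim of making unsupported answers rarer (Lewis et al., 2020). In the nearest-neighbor variant, the prediction of the LM is mixed with a distribution built from the $k$ stored items closest to the query (Khandelwal et al., 2020). If the mixing weight, or gate, is tuned to each query, what does retrieval change once the memory is large?

Biau and Boyer (2026, Theorem 4) answer this question for a discordance score that serves as a proxy for hallucination. Their proof, the only one we know, writes the change in this score as the product of a probability gap, a trust weight and the gate, and finds the limit of each factor. The gap is handled by the inequalities of Hoeffding and Chernoff and a margin argument. The weight is handled by an almost-sure lemma from Biau and Devroye (2015). The gate is discontinuous, and is treated in two cases according to whether the LM is correct at the query.

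This note studies the gated prediction instead. An optimal gate costs no more than always retrieving, and always retrieving asymptotically attains the smallest possible cross-entropy. The gated prediction must therefore approach the true conditional law, *whichever source the gate selects*. The only tools needed are the weak law of large numbers, the variance of a Bernoulli average, and the inequality $\log t\leqslant t-1$.

The ingredients are classical, and our contribution is their use to shorten the proof. Passing from a small excess loss to accurate class probabilities is standard in learning theory (Zhang, 2004; Agarwal, 2014; Mey and Loog, 2019). So is comparing a gated predictor with one of its branches; see Cakiroglu et al. (2026, Proposition A.4) for a recent instance involving the base branch. All proofs are given in full in Appendix A and rely on none of the cited results.

## 2. Model setup

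We use the aligned model of Biau and Boyer (2026), in lighter notation. The memory consists of i.i.d. copies $(U_1,V_1),\ldots,(U_n,V_n)$ of a pair $(X,Y)\in\mathbb R^d\times\mathscr Y$, where $\mathscr Y$ is finite and $\mathbb R^d$ carries a norm $\|\cdot\|$. Write $Q_U$ for the law of $U_1$ and $p_{Y|X}$ for the conditional law of the label.

A query $x$ is fixed throughout. For $1\leqslant k\leqslant n$, let $I$ be the set of indices of the $k$ points $U_i$ closest to $x$, with ties resolved by index.

**Predictors and trust weight.** Let $p_y=p_{Y|X}(y\mid x)$ be the true probability of label $y$, and let $q_y=p_{\rm LM}(y\mid x)$ be its probability under the frozen LM. The retriever distribution and the retrieval-trust weight are

$$
r_y=\frac1k\sum_{i\in I}\mathbf 1_{\{V_i=y\}},
\qquad
w=\frac1k\sum_{i\in I}e^{-\|x-U_i\|^2}.
$$

Biau and Boyer denote them by $\hat r^{(k)}_y(x)$ and $w_{\rm fact}(x)$.

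**Gate and cost.** The cross-entropy of a probability vector $a$ on $\mathscr Y$ is

$$
\ell(a)=-\sum_{y:\,p_y>0}p_y\log a_y\in[0,\infty].
$$

The function $\ell$ is finite and continuous near $p$, even if $p$ has zero coordinates. For a fixed $\zeta\geqslant0$, a gate value $\lambda\in[0,1]$ has prediction and cost

$$
m^\lambda=(1-\lambda)q+\lambda r,
\qquad
J(\lambda)=\ell(m^\lambda)+\zeta\lambda(1-w).
$$

The optimal hard gate is $\lambda^\star=\mathbf 1_{\{J(1)<J(0)\}}$. We use just one of its properties, which remains true when costs are infinite:

$$
J(\lambda^\star)\leqslant J(1). \tag{1}
$$

**Hallucination variation.** Let $y_r$ be a label maximizing $r_y$, selected by a fixed rule. The discordance of a prediction $a$ is $w(1-a_{y_r})$. Replacing $q$ by $m^\lambda$ lowers it by

$$
\Delta\mathscr H(x;\lambda)=w\,\big(m^\lambda_{y_r}-q_{y_r}\big). \tag{2}
$$

## 3. Per-query comparison with retrieval

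Our benchmark is the excess cost of always retrieving,

$$
\mathscr E=J(1)-\ell(p)=\ell(r)-\ell(p)+\zeta(1-w).
$$

The following deterministic statement turns it into a bound on the gated prediction. Its first part comes from the classical comparison between the Hellinger distance and the Kullback–Leibler divergence (Tsybakov, 2009, Section 2.4).

**Proposition 1 (Comparison bound).** *Every probability vector $a$ on $\mathscr Y$ satisfies*

$$
\max_{y}\,(a_y-p_y)^2\leqslant4\big(\ell(a)-\ell(p)\big). \tag{3}
$$

*In particular, if $J(\lambda)\leqslant J(1)$, then $\max_y|m^\lambda_y-p_y|\leqslant2\sqrt{\mathscr E}$.*

Thus, when $\mathscr E$ is small, the gate can keep the LM only if the LM is already nearly correct. This is why we do not need to know its decision.

## 4. Large-sample discordance analysis

It remains to see that the retriever is accurate and its penalty negligible. This is the familiar pointwise consistency of nearest-neighbor averages. The radius argument we use goes back to Cover and Hart (1967), and the bias–variance argument is in the line of Stone (1977) and Devroye (1981).

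**Proposition 2 (Consistency of retrieval).** *Let $x\in\operatorname{supp}(Q_U)$, and assume that $p_{Y|X}(y\mid\cdot)$ is continuous at $x$ for every $y$. If $k\to\infty$ and $k/n\to0$, then $(r,w)\to(p,1)$ in probability.*

The two propositions yield the main result.

**Theorem 3 (Limit of the hallucination variation).** *Under the assumptions of Proposition 2, suppose that $p$ has a unique most likely label $y^\star$. Then*

$$
\Delta\mathscr H(x;\lambda^\star)\ \xrightarrow{\ \mathbb P\ }\ \lambda_\infty\,(p_{y^\star}-q_{y^\star})=p_{y^\star}-q_{y^\star},
$$

*where $\lambda_\infty=\mathbf 1_{\{\ell(p)<\ell(q)\}}$.*

This is Theorem 4 of Biau and Boyer (2026), in which $\ell(p)$ and $\ell(q)$ are called $\ell_{\rm Bayes}(x)$ and $\ell_{\rm LM}(x)$. Their Lipschitz assumption is weakened here to continuity at $x$. The proof shows that, on the event $\{y_r=y^\star\}$,

$$
\big|\Delta\mathscr H(x;\lambda^\star)-(p_{y^\star}-q_{y^\star})\big|\leqslant2\sqrt{\mathscr E}+(1-w). \tag{4}
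$$

Neither this event nor the right-hand side involves $q$, so the convergence is uniform over all LMs.

**Relation to the original argument.** Both proofs use the consistency of $(r,w)$, the continuity of $\ell$ at $p$, and the stability of the modal label. Here one radius estimate serves for both $r$ and $w$, and Proposition 1 replaces the case distinction and the convergence of the gate. We do not recover the exponential tail bound or the off-support limit of $w$ established by Biau and Boyer. These results have their own interest but are not part of the theorem.

The step we omit, $\lambda^\star\to\lambda_\infty$, is in general not uniform in $q$. Indeed, if $\zeta>0$ and $Q_U(\{x\})=0$, then $\mathscr E>0$ almost surely. For fixed $n$, the probability $\mathbb P(\lambda^\star=1)=\mathbb P\big(\mathscr E<\ell(q)-\ell(p)\big)$ then tends to $0$ as $q\to p$, although $\lambda_\infty=1$ for every $q\neq p$.

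## 5. Beyond hard gates and frozen models

Inequality (4) holds realization by realization and uses the gate only through (1). The same proof therefore allows the LM, the penalty and the gate to depend on the data.

**Corollary 4 (Soft gates and data-dependent models).** *Keep the assumptions of Theorem 3. Let the LM vector $q^{(n)}$, the penalty $\zeta_n\geqslant0$ and the gate $\lambda_n\in[0,1]$ be random, with arbitrary dependence on the memory, and define $J$ and $\Delta\mathscr H$ from $q^{(n)}$ and $\zeta_n$. If $(\zeta_n)$ is bounded in probability and $J(\lambda_n)\leqslant J(1)$, then*

$$
\Delta\mathscr H(x;\lambda_n)-\big(p_{y^\star}-q^{(n)}_{y^\star}\big)\ \xrightarrow{\ \mathbb P\ }\ 0.
$$

In particular, a soft gate minimizing $J$ over $[0,1]$ gives the same limit as the hard gate. The LM may also be trained on the memory, and $\zeta$ selected from a bounded grid by validation. The condition on the gate still involves the unknown $p$, as it does in the original model.

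---

# Appendix

## A. Proofs

### A.1. Proof of Proposition 1

We may assume that $\ell(a)<\infty$. Apply $-\log t=-2\log\sqrt t\geqslant2(1-\sqrt t)$ to $t=a_y/p_y$, for each $y$ with $p_y>0$. This gives

$$
\ell(a)-\ell(p)\geqslant2-2\sum_y\sqrt{a_yp_y}=\sum_y\big(\sqrt{a_y}-\sqrt{p_y}\big)^2 .
$$

Since $|a_y-p_y|\leqslant2|\sqrt{a_y}-\sqrt{p_y}|$, inequality (3) follows. For the second claim, take $a=m^\lambda$ and use $\ell(m^\lambda)\leqslant J(\lambda)\leqslant J(1)=\ell(p)+\mathscr E$. ∎

### A.2. Proof of Proposition 2

Let $R=\max_{i\in I}\|x-U_i\|$ and $\varepsilon>0$. If $R>\varepsilon$, the fraction of the $U_i$ lying in the ball $B(x,\varepsilon)$ is less than $k/n$. By the weak law of large numbers, this fraction tends in probability to $Q_U(B(x,\varepsilon))>0$, whereas $k/n\to0$. Hence $R\to0$ in probability. Since $e^{-R^2}\leqslant w\leqslant1$, also $w\to1$ in probability.

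Fix $y$ and put $b=\max_{i\in I}|p_{Y|X}(y\mid U_i)-p_y|$. Then $b\leqslant1$, and $b\to0$ in probability by continuity at $x$. Given $U_1,\ldots,U_n$, the set $I$ is fixed, and $r_y$ is an average of $k$ independent Bernoulli variables with means within $b$ of $p_y$. Adding the conditional variance and squared bias, we obtain

$$
\mathbb E(r_y-p_y)^2\leqslant\frac1{4k}+\mathbb E\,b^2\longrightarrow0 .
$$

Thus $r\to p$ in probability. ∎

### A.3. Proof of Theorem 3

By (3), $\lambda_\infty=0$ forces $q=p$, so the two expressions for the limit agree.

Proposition 2 and the continuity of $\ell$ at $p$ give $\mathscr E\to0$ in probability. The finitely many strict inequalities $p_{y^\star}>p_y$, $y\neq y^\star$, persist near $p$, so $\mathbb P(y_r=y^\star)\to1$. On this event, (2) reads

$$
\Delta\mathscr H(x;\lambda^\star)-(p_{y^\star}-q_{y^\star})
=w\,\big(m^{\lambda^\star}_{y^\star}-p_{y^\star}\big)-(1-w)(p_{y^\star}-q_{y^\star}).
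$$

By (1) and Proposition 1, the right-hand side is at most $2\sqrt{\mathscr E}+(1-w)$ in absolute value. This is (4), and the bound tends to $0$ in probability. ∎

### A.4. Proof of Corollary 4

The derivation of (4) applies unchanged to $(q^{(n)},\zeta_n,\lambda_n)$. Since $(\zeta_n)$ is bounded in probability, $\zeta_n(1-w)\to0$ in probability, and therefore so does $\mathscr E$. ∎
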